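# ON THE CRITICAL DIMENSION OF UNCERTAINTY FOR THE ROBUST CLOSED CONVEX CONSTRAINT QUALIFICATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the robust closed convex constraint qualification of Sun, Li, Long and Peng can hold when every single scenario is ill-posed. Here ill-posed means that the scenario has no first-order error bound in the normal directions at a given feasible point, even modulo finitely many dimensions. We consider Hilbert decision spaces, compact metric uncertainty sets, and first-order data that are Lipschitz in the parameter. Such a problem exists exactly when the uncertainty set has positive two-dimensional Hausdorff measure. For differentiable Hilbert-valued constraints, it exists exactly when the set has positive Riesz 2-capacity. For convex uncertainty sets, these conditions mean dimension at least two and at least three, respectively. For projection problems under ill-posed linear cone constraints between Hilbert spaces, we also find the least possible regularized duality gap and the sharp growth of approximate multipliers. An application to multi-objective optimization is given.

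**Key words:** *uncertain optimization, constraint qualification, approximate duality, Riesz capacity, Hausdorff measure*

**Mathematics Subject Classification:** *90C25, 90C46, 90C48, 47A53, 31C15*

## 1 Introduction

Robust optimization protects a decision against every realization, or scenario, of uncertain data [2]. Its multiplier rules nevertheless tend to involve only one worst-case scenario [1, 6, 8, 14]. Sun, Li, Long and Peng [12] obtained such rules for approximate solutions of the cone-constrained problem

$$(\mathrm{UP})\qquad \inf f(x)\quad\text{s.t.}\quad g(x,v)\in-K,\quad x\in C,$$

where $v$ ranges over a compact set $\mathcal V$. The robust counterpart of (UP) minimizes $f$ over

$$\mathcal F:=\{x\in C: g(x,v)\in-K,\ \forall v\in\mathcal V\}.$$

Put

$$\mathcal M_v:=\bigcup_{\lambda\in K^*}\operatorname{epi}\big((\lambda g)(\cdot,v)\big)^*+\operatorname{epi}\delta_C^* .$$

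The classical closed cone condition for the scenario $v$, denoted by $(\mathrm{CCQ})_v$, says that $\mathcal M_v$ is weak* closed. The hypothesis (RCCCQ) of [12] says that $\bigcup_{v\in\mathcal V}\mathcal M_v$ is weak* closed and convex.

Conditions of this kind are known to characterize robust duality [3, 4, 6]. Their closedness part is usually checked through a robust Slater point, and then every scenario satisfies the classical condition as well. However, in [12, Example 3.11] the constraint $x_1^2-vx_1\le0$, $v\in[-1,1]$, satisfies (RCCCQ), although $(\mathrm{CCQ})_0$ fails. So uncertainty can repair a degenerate constraint. In infinite dimensions the classical condition also fails for a more serious reason, namely ill-posedness, as for an operator with nonclosed range. This leads to a question that we have not found in the literature:

*Can (RCCCQ) hold although every single scenario is ill-posed?*

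We answer it when the decision space is a Hilbert space and the first-order data at a feasible point are Lipschitz in $v$. Ill-posed scenarios are called *singular* below (Definition 3.1). The answer depends only on the size of $\mathcal V$ and the smoothness of $g$.

- For general convex constraints, such a problem exists over $\mathcal V$ if and only if $\mathcal H^2(\mathcal V)>0$. For convex $\mathcal V$, this means $\dim\mathcal V\ge2$.
- For differentiable constraints with values in a Hilbert space, it exists if and only if $\mathcal V$ has positive Riesz 2-capacity. For convex $\mathcal V$, this means $\dim\mathcal V\ge3$, and then affine dependence on $v$ suffices.

Below these thresholds, a generic linear objective has no multiplier in any singular scenario, whatever the cone $K$ is. For linear equations, the two criteria decide exactly when (RCCCQ) forces $(\mathrm{CCQ})_v$ for some $v$.

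The closest earlier result known to us belongs to operator theory. Following Stampfli [11], Klaja [7] considered a diagonal operator $D$ of multiplicity one with perfect spectrum. He constructed a vector outside the range of $D-z$ for all $z\in\sigma(D)\setminus\sigma_p(D)$. The idea of placing weights so that a series of inverse squared distances diverges everywhere appears there, and in potential theory it goes back to Evans [5]. We combine it with a gliding hump argument. This lets us treat noncommuting families, cones and nonsmooth maps, and we show that the resulting criteria are also necessary.

Section 2 collects preliminary facts. Section 3 proves the two criteria. Section 4 gives sharp quantitative versions for approximate duality, and Section 5 treats multi-objective problems.

## 2 Preliminaries

Throughout, $X$ is a real Hilbert space identified with its dual, and $Y$ is a real Banach space. The set $C\subseteq X$ is closed and convex, and $K\subseteq Y$ is a closed convex cone with positive dual cone $K^*$. The uncertainty set $(\mathcal V,\rho)$ is a nonempty compact metric space. The map $g:X\times\mathcal V\to Y$ is continuous and $K$-convex in $x$, that is, $\lambda g:=\langle\lambda,g\rangle$ is convex in $x$ for every $\lambda\in K^*$. We use the standard notation of convex analysis [13].

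Fix $\bar x\in\mathcal F$. Let $N:=N_{\mathcal F}(\bar x)$ be the normal cone to $\mathcal F$, and let $T$ be the closed tangent cone to $C$ at $\bar x$. Put

$$\Gamma(v):=\bigcup_{\lambda\in K^*}\partial\big((\lambda g)(\cdot,v)\big)(\bar x)+N_C(\bar x).$$

The first lemma is the case of a linear objective in [12, Theorem 3.13]. We recall the argument, since our $\mathcal V$ need not be convex.

**Lemma 2.1.** *If* (RCCCQ) *holds and $u\in N$, then there are $v\in\mathcal V$ and $\lambda\in K^*$ with $(\lambda g)(\bar x,v)=0$ and $u\in\partial((\lambda g)(\cdot,v))(\bar x)+N_C(\bar x)$.*

*Proof.* The function $\delta_{\mathcal F}$ is the supremum of the functions $(\lambda g)(\cdot,v)+\delta_C$. By the conjugate rules for suprema and sums, $\operatorname{epi}\delta_{\mathcal F}^*$ is the closed convex hull of $\bigcup_v\mathcal M_v$. Hence $(u,\langle u,\bar x\rangle)\in\mathcal M_v$ for some $v$. So, for some $\lambda\in K^*$, we have $\langle u,x-\bar x\rangle\le(\lambda g)(x,v)$ on $C$. Taking $x=\bar x$ gives $(\lambda g)(\bar x,v)=0$, and the subdifferential sum rule gives the inclusion. □

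Let $S\subseteq\mathcal V$ be nonempty and compact, and let $B(t,s)$ denote an open ball. The Hausdorff measure $\mathcal H^2(S)$ vanishes if and only if $S$ has finite covers by balls $B(t_j,s_j)$, $t_j\in S$, with $\sum s_j^2$ arbitrarily small (see [9]). Let $\mathcal P(S)$ be the set of Borel probability measures on $S$. The Riesz 2-capacity of $S$ is defined by

$$\frac1{\operatorname{cap}S}:=\inf_{\mu\in\mathcal P(S)}\ \sup_{t\in S}\int\frac{d\mu(v)}{\rho(v,t)^2}\in(0,+\infty].$$

For $r>0$, we also put

$$k_r(v,t):=\frac{r^2}{r^2+\rho(v,t)^2},\qquad \kappa_S(r):=\max_{\nu\in\mathcal P(S)}\ \min_{v\in S}\int k_r(v,t)\,d\nu(t).$$

The next two lemmas are standard potential theory.

**Lemma 2.2.** *We have $\lim_{r\downarrow0}\kappa_S(r)/r^2=1/\operatorname{cap}S$ and $\operatorname{cap}S\le4\operatorname{cap}\mathcal V$.*

*Proof.* The minimax theorem [10], applied to $\iint k_r\,d\mu\,d\nu$, gives

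$$\frac{\kappa_S(r)}{r^2}=\min_{\mu\in\mathcal P(S)}\ \max_{t\in S}\int\frac{d\mu(v)}{r^2+\rho(v,t)^2}.\tag{2.1}$$

As $r\downarrow0$, this increases to a limit $b\le1/\operatorname{cap}S$. Any weak* cluster point $\mu$ of the minimizers satisfies $\int(s^2+\rho(v,t)^2)^{-1}d\mu(v)\le b$ for all $s>0$ and $t\in S$. Monotone convergence gives $1/\operatorname{cap}S\le b$.

For the second claim, let $t\in\mathcal V$ and let $t_0$ be a nearest point of $S$. Then $\rho(v,t_0)\le2\rho(v,t)$ for all $v\in S$. So the potential at $t$ of any $\mu\in\mathcal P(S)$ is at most four times its potential at $t_0$. □

**Lemma 2.3.** *Let $\mathcal V$ be a compact convex subset of a normed space, of dimension $d\le\infty$. Then $\mathcal H^2(\mathcal V)=0$ iff $d\le1$, and $\operatorname{cap}\mathcal V=0$ iff $d\le2$. Moreover, as $r\downarrow0$,*

$$\kappa_{\mathcal V}(r)\asymp r\quad(d=1),\qquad \kappa_{\mathcal V}(r)\asymp r^2\log(1/r)\quad(d=2),\qquad \kappa_{\mathcal V}(r)\asymp r^2\quad(d\ge3).$$

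*Proof.* The claim on $\mathcal H^2$ and the case $d=0$ are clear. For $1\le d<\infty$, let $\mu$ be normalized Lebesgue measure on $\mathcal V$. By convexity, $\mu(B(v,s))\asymp s^d$ uniformly for $v\in\mathcal V$ and $0<s\le\operatorname{diam}\mathcal V$. Hence

$$\int k_r(v,t)\,d\mu(t)=\int_0^\infty\mu(B(v,s))\,\frac{2r^2s}{(r^2+s^2)^2}\,ds$$

has the stated order, uniformly in $v$. Using $\mu$ in the definition of $\kappa_{\mathcal V}$ and in (2.1) gives the lower and upper bounds. Lemma 2.2 then gives the claim on the capacity. If $d=\infty$, then $\mathcal V$ contains a three-dimensional simplex, and Lemma 2.2 applies again. □

## 3 Robust Optimality Conditions and Singular Scenarios

We measure the first-order violation of the scenario $v$ in a direction $h$ by

$$\varphi_v(h):=\sup_{\lambda\in K^*,\ \|\lambda\|\le1}(\lambda g)'(\bar x,v;h)+\operatorname{dist}(h,T),$$

where the prime denotes the directional derivative in $x$. This function is finite, nonnegative and sublinear. If $g(\cdot,v)$ has Gâteaux derivative $A(v)$ at $\bar x$, its first term is $\operatorname{dist}(A(v)h,-K)$. Directly from the definitions,

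$$u\in\Gamma(v)\ \Longrightarrow\ \exists\,n\in\mathbb N\ \text{ such that }\ \langle u,h\rangle\le n\varphi_v(h)\ \text{ for all }h\in X.\tag{3.1}$$

**Definition 3.1.** A scenario $v$ is *regular* at $\bar x$ if there are $c>0$ and an orthogonal projection $P$ of finite rank such that

$$\|h\|\le c\big(\varphi_v(h)+\|Ph\|\big)\quad\text{for all }h\in N.$$

Otherwise, it is *singular*. From now on, $S$ denotes the set of singular scenarios.

**Remark 3.2.** (i) For $h\in N$, we have $\|h\|=\operatorname{dist}(\bar x+h,\mathcal F)$. If $g(\bar x,v)=0$, convexity gives

$$\varphi_v(h)\le\operatorname{dist}(g(\bar x+h,v),-K)+\operatorname{dist}(\bar x+h,C).$$

In this case, one regular scenario provides an error bound for the robust feasible set along its normals, up to a term of finite rank. In general, $\varphi_v$ treats the whole constraint as active.

(ii) If $\dim X<\infty$, every scenario is regular. Finite-dimensional degeneracy is disregarded on purpose, because one parameter can already repair it. For example, let $X=C=\mathbb R$, $K=\mathbb R^2_+$, $\mathcal V=[-1,1]$ and $g(x,v)=(x^2,vx)$. No set

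$$\mathcal M_v=(\mathbb R\times(0,\infty))\cup(\mathbb R_+v\times\{0\})$$

is closed, but their union is $\mathbb R\times\mathbb R_+$.

**Definition 3.3.** We consider two conditions, each with a constant $L>0$.

**(L)** $|\varphi_v(h)-\varphi_t(h)|\le L\rho(v,t)\|h\|$ for all $v,t\in\mathcal V$ and $h\in X$.

**(D)** There are a Hilbert space $H$, an operator $R:H\to Y$ with $\|R\|\le1$, and operators $E(v):X\to H$ with $\|E(v)-E(t)\|\le L\rho(v,t)$, such that each difference $g(\cdot,v)-g(\cdot,t)$ has Gâteaux derivative $R(E(v)-E(t))$ at $\bar x$.

**Remark 3.4.** Condition (L) holds if $g(\cdot,v)-g(\cdot,t)$ is $L\rho(v,t)$-Lipschitz near $\bar x$ for all $v,t$. It also follows from (D). Condition (D) holds in two basic cases.

(i) $Y$ is a Hilbert space, and $g(\cdot,v)$ has a Gâteaux derivative $A(v)$ at $\bar x$ that is Lipschitz in $v$ in operator norm. Take $R=I$ and $E=A$.

(ii) $Y$ is arbitrary, $\mathcal V\subset\mathbb R^d$, and $g(x,v)=g_0(x)+\sum_{i=1}^dv_ig_i(x)$, where $g_1,\dots,g_d$ are Gâteaux differentiable at $\bar x$. For large $c$, take $H=X^d$, $E(v)h=c(v_1h,\dots,v_dh)$ and $R(h_1,\dots,h_d)=c^{-1}\sum_i g_i'(\bar x)h_i$.

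Under (L), regularity is an open condition on $v$, so $S$ is compact. Singularity will be used in the following form.

**Lemma 3.5.** *Let $t\in S$, let $Q\subset X$ be nonempty and compact, and let $\eta>0$. Then there is a unit vector $e\in N$ with $\varphi_t(e)\le\eta$ and $|\langle q,e\rangle|\le\eta$ for all $q\in Q$.*

*Proof.* Choose an orthogonal projection $P$ of finite rank with $\|q-Pq\|\le\eta/2$ on $Q$, and let $b:=1+\max_Q\|q\|$. Since $t$ is singular, some unit vector $e\in N$ satisfies $\varphi_t(e)+\|Pe\|<\eta/(2b)$. Then $|\langle q,e\rangle|\le b\|Pe\|+\eta/2\le\eta$. □

The next proposition is the key estimate for smooth data.

**Proposition 3.6.** *Assume* (D) *and $S\ne\emptyset$. Let $Q\subset X$ be nonempty and compact, and let $r,\theta,\delta>0$. Then there is $w\in N$ with $\|w\|\le\theta$ such that, for all $q\in Q$ and $v\in S$,*

$$\sup_{h\in X}\Big\{2\langle q+w,h\rangle-\|h\|^2-\frac{\varphi_v(h)^2}{L^2r^2}\Big\}\ge\theta^2\kappa_S(r)-\delta.\tag{3.2}$$

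*Proof.* Since $k_r$ is uniformly continuous, there are points $t_1,\dots,t_J\in S$ and weights $m_j\ge0$ with sum $1$ such that

$$\theta^2\sum_jm_jk_r(v,t_j)\ge\theta^2\kappa_S(r)-\delta/2\quad\text{for all }v\in S.\tag{3.3}$$

Put $E_j(v):=E(v)-E(t_j)$, and let $\eta>0$. We choose unit vectors $e_1,\dots,e_J\in N$ in turn. At step $j$, we apply Lemma 3.5 to $t_j$ and the compact set

$$Q\cup\{e_i:i<j\}\cup\{E_j(v)^*E_i(v)e_i:\ v\in S,\ i<j\}.$$

Then, for all $i\ne j$, $q\in Q$ and $v\in S$, each of the numbers

$$\varphi_{t_j}(e_j),\qquad|\langle q,e_j\rangle|,\qquad|\langle e_i,e_j\rangle|,\qquad|\langle E_i(v)e_i,E_j(v)e_j\rangle|$$

is at most $\eta$. Set

$$w:=\theta(1+J\eta)^{-1/2}\sum_j\sqrt{m_j}\,e_j .$$

Since $N$ is a convex cone, $w\in N$. Also $\|w\|\le\theta$.

Given $v\in S$, put $k_j:=k_r(v,t_j)$, $c_j:=\theta\sqrt{m_j}\,k_j$ and $h:=\sum_jc_je_j$. For $\lambda\in K^*$, sublinearity and (D) give

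$$(\lambda g)'(\bar x,v;h)\le\sum_jc_j(\lambda g)'(\bar x,t_j;e_j)+\Big\langle\lambda,R\sum_jc_jE_j(v)e_j\Big\rangle .$$

Since $\operatorname{dist}(\cdot,T)$ is also sublinear, it follows that

$$\varphi_v(h)\le\eta\sum_jc_j+\Big\|\sum_jc_jE_j(v)e_j\Big\|.$$

Let $o(1)$ denote terms that tend to zero with $\eta$, uniformly in $q\in Q$ and $v\in S$. Expanding the inner products, we obtain

$$\langle q+w,h\rangle=\theta^2\sum_jm_jk_j+o(1),\qquad\|h\|^2=\theta^2\sum_jm_jk_j^2+o(1),$$

$$\varphi_v(h)^2\le L^2\theta^2\sum_jm_jk_j^2\rho(v,t_j)^2+o(1).$$

Now $k_j(1+\rho(v,t_j)^2/r^2)=1$. So the expression in braces in (3.2) is at least $\theta^2\sum_jm_jk_j-o(1)$. For small $\eta$, (3.3) gives (3.2). □

**Theorem 3.7.** *Assume one of the following:*

(a) (L) *holds and $\mathcal H^2(\mathcal V)=0$;*

(b) (D) *holds and $\operatorname{cap}\mathcal V=0$.*

*Then, for every nonempty compact set $Q\subset X$, the set*

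$$\{w\in N:\ q+w\in\Gamma(v)\text{ for some }q\in Q\text{ and some singular }v\}$$

*is meagre in $N$.*

*Proof.* We may assume that $S\neq\emptyset$. By (3.1), the set in question is contained in the union over $n\in\mathbb N$ of the sets

$$G_n:=\{w\in N:\ \exists\,q\in Q,\ v\in S\text{ with }\langle q+w,\cdot\rangle\le n\varphi_v\}.$$

Each $G_n$ is closed, by (L) and the compactness of $Q\times S$. It remains to show that $G_n$ has empty interior in $N$.

Fix $w_0\in N$ and $\theta>0$, and put $Q':=Q+w_0$. It suffices to find $w\in N$ with $\|w\|\le\theta$ such that the inequality

$$\langle q+w,h\rangle\le n\varphi_v(h)\quad\text{for all }h\in X\tag{3.4}$$

holds for no pair $(q,v)\in Q'\times S$. Indeed, we then have $w_0+w\in N\setminus G_n$.

*Case* (a). Put $a:=nL+1$. Cover $S$ by finitely many balls $B(t_j,s_j)$ with $t_j\in S$, $s_j>0$ and $a^2\sum s_j^2<\theta^2$. By Lemma 3.5, choose unit vectors $e_j\in N$ in turn such that

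$$\varphi_{t_j}(e_j)\le\eta,\qquad|\langle q,e_j\rangle|\le\eta\quad(q\in Q'),\qquad|\langle e_i,e_j\rangle|\le\eta\quad(i\ne j).$$

Let $w:=a\sum_js_je_j\in N$. For small $\eta$, we have $\|w\|\le\theta$. Each $v\in S$ lies in some $B(t_j,s_j)$, and then $\varphi_v(e_j)\le Ls_j+\eta$. Hence, for all $q\in Q'$,

$$\langle q+w,e_j\rangle-n\varphi_v(e_j)\ge s_j-\eta\Big(1+n+a\sum_is_i\Big).$$

For small $\eta$, the right side is positive for every $j$. So (3.4) fails.

*Case* (b). By Lemma 2.2, $\operatorname{cap}S=0$, and we can choose $r>0$ with $\theta^2\kappa_S(r)>n^2L^2r^2$. Apply Proposition 3.6 to $Q'$, with $\delta<\theta^2\kappa_S(r)-n^2L^2r^2$. If (3.4) held for some $(q,v)\in Q'\times S$, the left side of (3.2) would be at most

$$\sup_{s\ge0}\Big\{2ns-\frac{s^2}{L^2r^2}\Big\}=n^2L^2r^2.$$

This contradicts (3.2). □

**Corollary 3.8.** *Assume* (a) *or* (b). *If* (RCCCQ) *holds, then some scenario is regular at $\bar x$.*

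*Proof.* By Theorem 3.7 with $Q=\{0\}$ and Baire's theorem, some $w\in N$ lies in no $\Gamma(v)$ with $v$ singular. By Lemma 2.1, it lies in some $\Gamma(v)$. □

When $\mathcal V$ is a singleton, Corollary 3.8 says that regularity is necessary for the classical closed cone condition. We now show that neither size condition can be relaxed, for any $\mathcal V$.

Let $(t_j)_{j\ge1}$ list each point of a countable dense subset of $\mathcal V$ infinitely often. Let $(e_j)$ now be the standard basis of $\ell_2$, and define

$$a_j(v):=\rho(v,t_j)+2^{-j},\qquad A_0(v)x:=(a_j(v)x_j)_{j\ge1}\quad(x\in\ell_2).\tag{3.5}$$

The family $A_0$ is 1-Lipschitz in operator norm. For each $v$, there are indices

$$j_1<j_2<\cdots\quad\text{with}\quad a_{j_i}(v)\le2^{-i}.\tag{3.6}$$

Consider the constraint $A_0(v)x\in-K$, where $C=\ell_2$, $\bar x=0$, and $K=\{0\}$ or $K=\ell_2^+$. Every scenario has feasible set $-K$, so $N=K^*$. The vectors $e_{j_i}\in N$ tend weakly to zero, and $\varphi_v(e_{j_i})\le 2^{-i}$. Thus every scenario is singular.

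**Theorem 3.9.** *Let $X=C=\ell_2$ and $\bar x=0$. In each of the following cases,* (RCCCQ) *holds and all scenarios have the same feasible set, but every scenario $v$ is singular and violates $(\mathrm{CCQ})_v$.*

(i) *$\operatorname{cap}\mathcal V>0$, $g(x,v)=A_0(v)x$, and $K=\{0\}$ or $K=\ell_2^+$. Here* (D) *holds.*

(ii) *$\mathcal H^2(\mathcal V)>0$, $Y=\mathbb R$, $K=\mathbb R_+$, and $g(\cdot,v)$ is a suitable family of continuous norms satisfying* (L).

*Proof.* (i) We have $\mathcal M_v=A_0(v)K^*\times\mathbb R_+$. The cone $A_0(v)K^*$ contains all finitely supported elements of $K^*$, but it does not contain $\sum_ia_{j_i}(v)e_{j_i}$. So it is not closed.

Choose $\mu\in\mathcal P(\mathcal V)$ with $b:=\sup_t\int\rho(v,t)^{-2}d\mu(v)<\infty$. For $u\in K^*$,

$$\int\sum_j\frac{u_j^2}{a_j(v)^2}\,d\mu(v)\le b\|u\|^2.\tag{3.7}$$

So, for $\mu$-almost every $v$, the vector $\lambda:=(u_j/a_j(v))_j$ belongs to $K^*$ and satisfies $A_0(v)\lambda=u$. Hence $\bigcup_v\mathcal M_v=K^*\times\mathbb R_+$, and (RCCCQ) holds.

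(ii) Let $\mathcal L$ be the set of 1-Lipschitz maps $F:\mathcal V\to\ell_2$ such that $\sup_v\|F(v)\|\le1$ and $|F(t_j)_j|\le2^{-j}$ for all $j$. Define

$$g(x,v):=\sup_{F\in\mathcal L}\langle F(v),x\rangle .$$

The set $\mathcal L$ is symmetric and contains the constant maps $2^{-j}e_j$. Therefore $g(\cdot,v)$ is a norm, and

$$g(x,v)\le\|x\|,\qquad|g(x,v)-g(x,t)|\le\rho(v,t)\|x\|,\qquad g(e_j,v)\le a_j(v).$$

Thus every scenario has feasible set $\{0\}$, $N=\ell_2$, $\varphi_v=g(\cdot,v)$, and (L) holds. By (3.6), every scenario is singular.

Put $U_v:=\partial g(\cdot,v)(0)$, so that $\mathcal M_v=\mathbb R_+U_v\times\mathbb R_+$. The subspace $\mathbb R_+U_v$ contains every $e_j$. Each of its elements satisfies $|u_j|=O(a_j(v))$, so it does not contain $\sum_i i\,a_{j_i}(v)e_{j_i}$. Hence $(\mathrm{CCQ})_v$ fails.

To prove (RCCCQ), we show that every $u\in\ell_2$ lies in some $\mathbb R_+U_v$. Let $\nu:=\sum_ju_j^2\delta_{t_j}$, where $\delta_{t_j}$ is here the Dirac measure. We claim that there are $v\in\mathcal V$ and $M>0$ with

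$$\nu(B(v,s))\le Ms^2\quad\text{for all }s>0.\tag{3.8}$$

Otherwise, for every $M$, finitely many balls $B(v_i,s_i)$ with $\nu(B(v_i,s_i))>Ms_i^2$ cover $\mathcal V$. By the Vitali covering lemma, some disjoint subfamily still covers $\mathcal V$ after its radii are tripled. The squared radii of this cover sum to at most $9\|u\|^2/M$. Letting $M\to\infty$ contradicts $\mathcal H^2(\mathcal V)>0$.

Fix $v$ and $M$ as in (3.8). Then $d_j:=\rho(v,t_j)>0$ whenever $u_j\ne0$. For these $j$, put

$$F(z)_j:=u_j\min\{1,\ 2\rho(z,t_j)/d_j\}\qquad(z\in\mathcal V),$$

and put $F(z)_j:=0$ for all other $j$. Then $F(v)=u$, $F(t_j)_j=0$ for all $j$, and $\|F(z)\|\le\|u\|$.

It remains to check that $F$ is Lipschitz. Let

$$I(z):=\{j:\ u_j\ne0,\ \rho(z,t_j)<d_j/2\},\qquad s:=\rho(v,z).$$

For $j\in I(z)$, the triangle inequality gives $2s/3<d_j<2s$. So, if $I(z)\ne\emptyset$, then (3.8) yields

$$\sum_{j\in I(z)}\frac{u_j^2}{d_j^2}\le\frac9{4s^2}\,\nu(B(v,2s))\le9M .$$

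The vectors $F(z)$ and $F(z')$ agree outside $I(z)\cup I(z')$, and the $j$th coordinate of $F$ is $(2|u_j|/d_j)$-Lipschitz. Hence

$$\|F(z)-F(z')\|^2\le72M\rho(z,z')^2 .$$

Thus a positive multiple of $F$ belongs to $\mathcal L$, and so $u=F(v)\in\mathbb R_+U_v$. □

In dimension three or more, the dependence on $v$ can be taken affine.

**Example 3.10.** Let $\mathcal V$ be a compact convex subset of a normed space, with $\dim\mathcal V\ge3$. Choose a continuous linear map $\pi$ into $\mathbb R^3$ such that $\Omega:=\pi(\mathcal V)$ has nonempty interior. Let $X=C=L^2(\Omega)$, $Y=L^2(\Omega;\mathbb R^3)$, $K=\{0\}$ and

$$g(x,v)(t)=(A(v)x)(t):=x(t)\,(t-\pi v).$$

Each $A(v)$ is injective. The normalized indicator functions $h_s$ of $\Omega\cap B(\pi v,s)$ tend weakly to zero as $s\downarrow0$, and $\|A(v)h_s\|\le s$. So every scenario is singular at $0$. Moreover, $A(v)^*$ has nonclosed range, so $(\mathrm{CCQ})_v$ fails.

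On the other hand, $|t|^{-2}$ is locally integrable in $\mathbb R^3$. Given $u\in X$, Fubini's theorem shows that

$$\lambda(t):=u(t)\,\frac{t-\pi v}{|t-\pi v|^2}$$

belongs to $Y$ for almost every value of $\pi v\in\Omega$. Since $A(v)^*\lambda=u$, (RCCCQ) holds.

By Corollary 3.8, no choice of smooth Hilbert space data, Lipschitz in $v$, reproduces this example with two parameters.

**Remark 3.11.** (i) The Hilbert structure of $X$ matters. If $L^2$ is replaced by $L^p$ with $2<p<\infty$, the same construction works with $\Omega\subset\mathbb R^2$. The reason is that the conjugate exponent is less than $2$.

(ii) Hölder dependence on $v$ is covered by changing the metric. For example, $[0,1]$ with the metric $|v-t|^\alpha$ has positive capacity when $\alpha<1/2$. So continuity in $v$ alone would not suffice in Corollary 3.8.

(iii) Let $D$ be any bounded operator on a complex Hilbert space, regarded as a real space. Apply Theorem 3.7(b) to the equation $(D-z)^*x=0$, with $z$ in a large disc. It follows that a generic vector lies outside the range of $D-z$ simultaneously for all $z$ at which this range has infinite codimension. This extends the existence statement from [7] quoted in the Introduction to arbitrary bounded operators.

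For linear equations, we obtain an exact answer in terms of the classical condition itself.

**Corollary 3.12.** *Fix $\mathcal V$. Consider systems $A(v)x=b(v)$ with $\mathcal F\neq\emptyset$, where $C=X$ is a Hilbert space and $A$ is Lipschitz in operator norm. The implication*

$$(\mathrm{RCCCQ})\ \Longrightarrow\ (\mathrm{CCQ})_v\text{ for some }v\in\mathcal V$$

*holds*

(i) *for all such systems with $Y$ a Banach space, iff $\mathcal H^2(\mathcal V)=0$;*

(ii) *for all such systems with $Y$ a Hilbert space, iff $\operatorname{cap}\mathcal V=0$;*

(iii) *for all such systems with $A$ affine, when $\mathcal V$ is a convex subset of a normed space, iff $\dim\mathcal V\le2$.*

*In the affirmative cases, $v$ can be chosen so that $\mathcal F$ has finite codimension in the solution set of that scenario.*

*Proof.* Here $N^\perp=\bigcap_v\ker A(v)$ and $\varphi_v(h)=\|A(v)h\|$. In the affirmative cases, Remark 3.4, Lemma 2.3 and Corollary 3.8 give a regular scenario $v$. Then $A(v)$ vanishes on $N^\perp$ and is bounded below on a closed subspace of finite codimension in $N$. So its range is closed, and $\ker A(v)\cap N$ has finite dimension. By the closed range theorem,

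$$\mathcal M_v=\{(u,s):\ u\in\operatorname{ran}A(v)^*,\ s\ge\langle u,\bar x\rangle\}$$

is a closed convex set.

The converses in (ii) and (iii) are Theorem 3.9(i) and Example 3.10. For the converse in (i), use the notation of Theorem 3.9(ii), and put $Y=\ell_\infty(\mathcal L)$ and $A(v)x=(\langle F(v),x\rangle)_{F\in\mathcal L}$. This family is 1-Lipschitz, and $\|A(v)x\|=g(x,v)$. By the Hahn–Banach theorem, $\operatorname{ran}A(v)^*=\mathbb R_+U_v$. So the equations $A(v)x=0$ have the same sets $\mathcal M_v$ as in that theorem. □

## 4 Robust Approximate Duality Theorems

Singular scenarios may still supply multipliers once a tolerance $\varepsilon>0$ is allowed. We now determine how large these multipliers must be.

In this section, $X$ and $Y$ are Hilbert spaces, $C=X$, $g(x,v)=A(v)x$ and $\bar x=0$. We call $(A,K)$ a *singular system* if $A$ is 1-Lipschitz in operator norm and every scenario is singular. The family (3.5), with $K=\{0\}$ or $K=\ell_2^+$, is a singular system for every $\mathcal V$.

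For $u\in N$, let $f(x)=\frac12\|x-u\|^2$. The robust optimal solution is $0$. The Wolfe and Mond–Weir type duals of [12] maximize $f(y)+(\lambda g)(y,v)$ and $f(y)$, respectively, over $y\in C$, $\lambda\in K^*$ and $v\in\mathcal V$ with

$$0\in\partial_{\varepsilon_1}f(y)+\partial_{\varepsilon_2}\big((\lambda g)(\cdot,v)\big)(y)+\partial_{\varepsilon_3}\delta_C(y).$$

The numbers $\varepsilon_i\ge0$ must have sum at most $\varepsilon$ in the first dual, and at most $\varepsilon+(\lambda g)(y,v)$ in the second. Since $\partial_\varepsilon f(0)=\{p:\|p+u\|^2\le2\varepsilon\}$, a triple $(0,\lambda,v)$ is feasible for either dual if and only if

$$\|u-A(v)^*\lambda\|^2\le2\varepsilon.\tag{4.1}$$

Its objective value then equals the robust optimal value. With suprema over $u\in N$, $\|u\|\le1$, and infima over $v\in\mathcal V$, $\lambda\in K^*$, define

$$\Lambda_A(\varepsilon):=\sup_u\ \inf\{\|\lambda\|:\ (4.1)\text{ holds}\},\qquad\gamma_A(r):=\sup_u\ \inf\big\{\|u-A(v)^*\lambda\|^2+r^2\|\lambda\|^2\big\}.$$

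The Lagrangian dual function is $\frac12\|u\|^2-\frac12\|u-A(v)^*\lambda\|^2$. So $\gamma_A(r)/2$ is the worst duality gap when the term $r^2\|\lambda\|^2/2$ is subtracted from it.

**Theorem 4.1** (Least regularized duality gap)**.** *For every $\mathcal V$, every singular system and every $r>0$,*

$$\gamma_A(r)\ge\kappa_{\mathcal V}(r)=\gamma_{A_0}(r).$$

*Proof.* For $\lambda\in K^*$ and $h\in X$, we have

$$2\langle\lambda,A(v)h\rangle\le2\|\lambda\|\varphi_v(h)\le r^2\|\lambda\|^2+\varphi_v(h)^2/r^2 .$$

Together with $\|p\|^2\ge2\langle p,h\rangle-\|h\|^2$ for $p=u-A(v)^*\lambda$, this gives

$$\|u-A(v)^*\lambda\|^2+r^2\|\lambda\|^2\ge2\langle u,h\rangle-\|h\|^2-\varphi_v(h)^2/r^2 .$$

Apply Proposition 3.6 with $Q=\{0\}$, $S=\mathcal V$ and $\theta=L=1$. Letting $\delta\downarrow0$ yields $\gamma_A(r)\ge\kappa_{\mathcal V}(r)$.

For $A_0$ and $u\in K^*$, take $\lambda_j=a_j(v)u_j/(r^2+a_j(v)^2)$. Then $\lambda\in K^*$ and

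$$\|u-A_0(v)\lambda\|^2+r^2\|\lambda\|^2=\sum_j\frac{r^2u_j^2}{r^2+a_j(v)^2}\le\sum_ju_j^2k_r(v,t_j).$$

By the definition of $\kappa_{\mathcal V}$, the right side is at most $\kappa_{\mathcal V}(r)\|u\|^2$ for some $v$. □

**Theorem 4.2** (Least size of multipliers)**.** (i) *For every $\mathcal V$, the minimum of $\Lambda_A(0)$ over all singular systems is $(\operatorname{cap}\mathcal V)^{-1/2}\in(0,+\infty]$. It is attained by $A_0$.*

(ii) *Let $\mathcal V$ be a compact convex subset of a normed space, of dimension $d\ge1$, and put*

$$\omega(\varepsilon):=\varepsilon^{-1/2}\quad(d=1),\qquad\omega(\varepsilon):=\sqrt{\log(1/\varepsilon)}\quad(d=2),\qquad\omega(\varepsilon):=1\quad(d\ge3).$$

*There are $c_1,c_2,\varepsilon_0>0$, depending only on $\mathcal V$, such that for all $0<\varepsilon\le\varepsilon_0$ and all singular systems,*

$$\Lambda_A(\varepsilon)\ge c_1\omega(\varepsilon)\qquad\text{and}\qquad\Lambda_{A_0}(\varepsilon)\le c_2\,\omega(\varepsilon).$$

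*Proof.* By Theorem 4.1,

$$\kappa_{\mathcal V}(r)\le2\varepsilon+r^2\Lambda_A(\varepsilon)^2\quad\text{for all }r>0\text{ and }\varepsilon\ge0.\tag{4.2}$$

(i) Take $\varepsilon=0$ in (4.2), divide by $r^2$, and use Lemma 2.2. This gives the lower bound. If $\operatorname{cap}\mathcal V>0$, then (3.7) gives $\Lambda_{A_0}(0)^2\le b$, and $b$ can be taken arbitrarily close to $1/\operatorname{cap}\mathcal V$.

(ii) The function $\kappa_{\mathcal V}$ is continuous and positive, and it tends to zero as $r\downarrow0$. So, for small $\varepsilon$, there are small $r_1,r_2$ with $\kappa_{\mathcal V}(r_1)=4\varepsilon$ and $\kappa_{\mathcal V}(r_2)=\varepsilon$. By (4.2), $\Lambda_A(\varepsilon)^2\ge2\varepsilon/r_1^2$.

Since $\gamma_{A_0}(r_2)=\varepsilon$, every admissible $u$ has a pair $(\lambda,v)$ with $\|u-A_0(v)\lambda\|^2+r_2^2\|\lambda\|^2\le2\varepsilon$. Hence $\Lambda_{A_0}(\varepsilon)^2\le2\varepsilon/r_2^2$. Finally, Lemma 2.3 gives $\varepsilon/r_i^2\asymp\omega(\varepsilon)^2$ for $i=1,2$. □

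## 5 Applications to Multi-Objective Optimization

We return to the general setting of Section 2 and consider

$$(\mathrm{UMP})\qquad\min\big(f_1(x),\dots,f_n(x)\big)\quad\text{s.t.}\quad g(x,v)\in-K,\quad x\in C,$$

where the $f_i$ are continuous and convex. A point $\bar x\in\mathcal F$ is weakly robust efficient if no $x\in\mathcal F$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$.

The multiplier rule of [12, Theorem 5.6] contains a vector of weights, which adds $n-1$ free parameters to those of $v$. One might expect these to count towards the critical dimension. They do not.

For $w\in N$, let $(\mathrm{UMP})_w$ be the problem with objectives $f_i-\langle w,\cdot\rangle$. When the $f_i$ are Gâteaux differentiable at $\bar x$, its multiplier rule at $\bar x$ asks for $v\in\mathcal V$, $\lambda\in K^*$ and weights $\mu_i\ge0$ with sum $1$ such that

$$w-\sum_{i=1}^n\mu_i\nabla f_i(\bar x)\in\partial\big((\lambda g)(\cdot,v)\big)(\bar x)+N_C(\bar x),\qquad(\lambda g)(\bar x,v)=0.\tag{5.1}$$

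**Theorem 5.1.** *Let $\bar x$ be weakly robust efficient for* (UMP), *and let each $f_i$ be Gâteaux differentiable at $\bar x$.*

(i) *For every $w\in N$, the point $\bar x$ is weakly robust efficient for $(\mathrm{UMP})_w$. Under* (RCCCQ), *system* (5.1) *has a solution.*

(ii) *Assume* (a) *or* (b) *of Theorem 3.7. Then, for all $w$ outside a meagre subset of $N$, every solution of* (5.1) *has a regular scenario $v$.*

*Proof.* (i) The first claim holds because $\langle w,x-\bar x\rangle\le0$ on $\mathcal F$. By separation (see [12, Proposition 5.3]), $\bar x$ minimizes $\sum_i\mu_if_i-\langle w,\cdot\rangle$ over $\mathcal F$ for some weights. So the left side of the inclusion in (5.1) belongs to $N$, and Lemma 2.1 applies.

(ii) Apply Theorem 3.7 to the compact set $Q=-\operatorname{co}\{\nabla f_1(\bar x),\dots,\nabla f_n(\bar x)\}$. □

Suppose that all scenarios are singular. Under (a) or (b), the rule (5.1) then fails for generic $w$, however many objectives there are. For the constraints of Theorem 3.9, it holds for every $w\in N$. So the two thresholds do not depend on $n$.

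## 6 Conclusions

For Hilbert decision spaces and first-order data that are Lipschitz in the parameter, we have determined the uncertainty sets over which (RCCCQ) can hold with only singular scenarios. The criterion is positive $\mathcal H^2$-measure for general convex constraints, and positive Riesz 2-capacity under the smoothness condition (D). Over convex uncertainty sets, this never happens with one parameter. With two parameters it requires a failure of (D), and with three it already happens for affine data.

For projection problems under singular linear systems, the capacity also gives the exact least bound on the multipliers. Remark 3.11 shows that the thresholds change outside Hilbert spaces, and we have not determined them for general Banach decision spaces.
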